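# Maximizing Set Functions of Bounded Supermodular Degree Without a Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suppose that a non-negative function $\theta$ on the subsets of an $n$-element set is a submodular function minus a multiple of the cut function of a graph with maximum degree at most $d$, where $d\ge 2$. Monotonicity is not assumed. We give a randomized algorithm that finds a set of expected value $\Omega(1/(d\log d))\cdot\max\theta$ in $d^{O(d)}\,\mathrm{poly}(n)$ steps. It is given only $d$ and a value oracle for $\theta$, although identifying the graph can require $\Omega(2^n)$ queries. If the graph is supplied, $2^d\,\mathrm{poly}(n)$ steps suffice. For large fixed $d$, no polynomial-time algorithm improves the ratio by more than a factor $O(\log^3 d)$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Under the same assumption, replacing maximum degree by degeneracy makes the best ratio exponentially small. We also prove, without complexity assumptions, that an exponential dependence of the running time on $d$ and a polynomial loss in the ratio are necessary.

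## §1. Introduction

Byrnes [5] observed that every set function can be written as $f-\alpha\delta_G$, where $f$ is submodular, $\alpha>0$, and $\delta_G$ is the cut function of a graph $G$. He suggested that a sparse $G$ should make maximization easier, noted that a sparse $G$ is hard to find, and gave an exponential-time method for functions that are already decomposed. This leaves two questions. How much does sparsity help? Must the decomposition be known for it to help?

The smallest possible $G$ is the *supermodular dependency graph* later introduced by Feige and Izsak [6], and its maximum degree $d$ is their *supermodular degree*. They, and Feldman and Izsak [8], obtained ratios of order $1/d$ for constrained maximization of *monotone* functions, using an oracle that lists neighbors in $G$. For unconstrained maximization of non-negative functions, the case $d=0$ is settled: the optimal ratio is $1/2$ [4, 7]. For general $d$, the only earlier guarantee we know is $4^{-(d+1)}$, which follows by applying the random-set bound of [7] to each color class of $G$.

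We answer both questions for maximum degree. For non-negative functions, the best polynomial-time ratio is $1/d$ up to logarithmic factors, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and it is attained without access to $f$ or $G$ (Theorem 11 and Prop. 13).

The algorithm chooses some *centers* and fixes the neighbors of each so that the center has a large marginal value. Related local arguments are used for constraint satisfaction with bounded occurrence [2, 10]. Here, however, a marginal value can depend on every vertex. Moreover, disjoint neighborhoods may leave room for only about $n/d^2$ centers, while we need up to $n/d$. We therefore let neighborhoods overlap and give every contested vertex the same default value. Each center then sees the other centers as random noise that does not depend on their choices. We apply the same noise to an optimal set, in rounds that alternately insert and delete vertices. The solution built in one round pays for the damage done to the optimal set in the next.

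## §2. Background

Let $|V|=n\ge2$. We write $S\cup u$ for $S\cup\{u\}$, $\triangle$ for symmetric difference, $[a]_+$ for $\max(a,0)$, and $\psi^*$ for the maximum of a set function $\psi$. A value query, an arithmetic operation, a comparison, or a toss of a biased coin counts as one step. For distinct $u,v\in V$, put
$$\partial_u\psi(S)=\psi(S\cup u)-\psi(S\setminus u),\qquad \partial_{uv}\psi(S)=\partial_u\psi(S\cup v)-\partial_u\psi(S\setminus v).$$
The pair $uv$ is *complementary* if $\partial_{uv}\psi(S)>0$ for some $S$. A function is submodular exactly when it has no complementary pair. We say that $\psi$ *respects* $G$ if every complementary pair is an edge of $G$.

**Fact 1:** $\psi=f-\alpha\delta_G$ for some submodular $f$ and some $\alpha>0$ if and only if $\psi$ respects $G$.

Proof: $\partial_{uv}\delta_G$ equals $-2$ on edges and $0$ on non-edges. □

Through §4, $G$ has maximum degree at most $d$, where $1\le d<n$. We put $D=d+1$ and let $N(u)$ be the set of neighbors of $u$ in $G$.

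**Fact 2:** Let $\psi$ respect $G$. If $S\setminus u\subseteq T$ and $S,T$ agree on $N(u)$, then $\partial_u\psi(S)\ge\partial_u\psi(T)$.

Proof: Insert the elements of $T\setminus(S\cup u)$ one at a time. None is adjacent to $u$, so none increases $\partial_u\psi$. □

Non-negativity limits the damage that small changes can do. The next two statements play the role of the sampling lemmas of [7].

**Prop. 3:** Let $\psi\ge0$ respect $G$. Suppose that $Z_1,\dots,Z_m\subseteq V$ can be divided into $\chi$ classes so that any two sets in a class are disjoint and joined by no edge. Then for every $S$,
$$\sum_i[\psi(S)-\psi(S\cup Z_i)]_+\le\chi\psi(S),\qquad \sum_i[\psi(S)-\psi(S\setminus Z_i)]_+\le\chi\psi(S).$$

Proof: Take the sets of one class whose terms in the first sum are positive, and add them to $S$ in turn. By Fact 2, applied to each inserted element, adding $Z_i$ lowers the value by at least $\psi(S)-\psi(S\cup Z_i)$. The final value is non-negative, so the class contributes at most $\psi(S)$. For the second sum, delete the sets in turn. By Fact 2, deleting $Z_i$ lowers the value by at least $\psi(S)-\psi(S\setminus Z_i)$, and the same conclusion follows. □

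**Cor. 4:** Let $\psi\ge0$ respect $G$, and let $B_v\subseteq N(v)\cup v$ for each $v$. Let $P$ contain each vertex independently with probability $t<1$. Then for every $S$:

(a) $\mathbb E\,\psi(S\triangle P)\ge\psi(S)-2D\psi^*\,t/(1-t)$.

(b) $\mathbb E\,\psi\big(S\cup\bigcup_{v\in P}B_v\big)\ge\psi(S)-D^3\psi^*\,t/(1-t)$.

Proof: For any set function $F$,
$$\frac{d}{dt}\,\mathbb E F(P)=\frac1{1-t}\,\mathbb E\sum_{v\notin P}\big(F(P\cup v)-F(P)\big).$$
Since $G$ is $D$-colorable, Prop. 3 applies to singletons with $\chi=D$. In case (a) the sum is therefore at least $-2D\psi^*$.

Two sets $B_v,B_w$ can meet or be joined by an edge only if $v,w$ are at distance at most 3. For each $v$ there are at most $d+d^2+d^3<D^3$ such $w$. Hence Prop. 3 applies with $\chi=D^3$, and in case (b) the sum is at least $-D^3\psi^*$. Integrating from $0$ to $t$ proves both claims. □

One cannot simply compute the dependency graph first.

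**Fact 5:** Deciding with probability $2/3$ whether a given pair $uv$ is complementary requires $\Omega(2^n)$ queries, even for non-negative functions with no other complementary pair.

Proof: Let $\psi$ be the cut function of the complete graph with the edge $uv$ removed. It is submodular. Raising its value by 1 at one set $Z\supseteq\{u,v\}$ makes $uv$ complementary and leaves all other second differences at most $-1$. If $Z$ is uniformly random, $q$ queries detect the change with probability at most $q/2^{n-2}$. □

## §3. A Maximization Procedure

Let $\theta\ge0$ respect $G$. The procedure works with a subgraph $\hat G$ of $G$ on the same vertex set. Write $\hat N(u)$ for the neighborhood of $u$ in $\hat G$, and put $B_u=\hat N(u)\cup u$. On a first reading one may take $\hat G=G$.

We first smooth $\theta$, for use in §4. Let $R$ contain each vertex independently with probability $\eta=1/(8D)$, and put
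$$\varphi(S)=\mathbb E\,\theta(S\triangle R).$$
For fixed $R$, the second difference of $S\mapsto\theta(S\triangle R)$ is $(-1)^{|R\cap\{u,v\}|}\partial_{uv}\theta(S\triangle R)$. The last factor does not depend on $R\cap\{u,v\}$, so
$$\partial_{uv}\varphi(S)=(1-2\eta)^2\,\mathbb E\,\partial_{uv}\theta(S\triangle R).\tag{1}$$
Thus $\varphi$ is non-negative and respects $G$. By Cor. 4(a),
$$\varphi^*\ge\tfrac23\theta^*.\tag{2}$$

Next we define nested random intervals $[X_j,Y_j]$ of sets. Put
$$J=3+\lceil2\log_2D\rceil,\qquad p_j=2^{j-J}/D\quad(1\le j\le J).$$
Then $p_1\le1/(4D^3)$, $p_J=1/D$, and $D\sum_jp_j<2$. Start with $X_0=\varnothing$ and $Y_0=V$. A vertex is *free after round $j$* if it lies in $F_j=Y_j\setminus X_j$.

In round $j$, each vertex of $V$ independently becomes a *center* with probability $p_j$. Let $P_j$ be the set of centers and let $W_j=\bigcup_{v\in P_j}B_v$.

- If $j$ is odd, put $X_j=X_{j-1}\cup(W_j\cap F_{j-1})$, $Y_j=Y_{j-1}$, $L_j=X_j$, and $\sigma_j=1$.
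- If $j$ is even, put $Y_j=Y_{j-1}\setminus(W_j\cap F_{j-1})$, $X_j=X_{j-1}$, $L_j=Y_j$, and $\sigma_j=-1$.

As in the analysis of double greedy [4], we project sets into the current interval by $\pi_j(S)=(S\cup X_j)\cap Y_j$.

A *pattern* for $u$ is a set $A\subseteq\hat N(u)$. Let $T_j(u,A)$ be the random set that agrees with $\pi_j(A)$ on $\hat N(u)$ and with $L_j$ elsewhere. The *score* of the pattern is
$$\gamma_j(u,A)=\mathbb E\big[\mathbf 1(u\in F_j)\,\sigma_j\,\partial_u\varphi(T_j(u,A))\big].$$
Drawing $P_1,\dots,P_j,R$ and making two queries to $\theta$ gives an unbiased sample of this score, lying in $[-\theta^*,\theta^*]$.

Finally, call $x$ a *private neighbor* of $u$ in round $j$ if $x\in F_{j-1}\setminus P_j$ and $\hat N(x)\cap P_j=\{u\}$.

**Alg. PN (Private Neighbors)**

Input: A value oracle for $\theta$, the number $d$, and the graph $\hat G$.

Output: A set $Z\subseteq V$.

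Procedure:

1) Estimate every score $\gamma_j(u,A)$ by the mean of $\lceil80000\,n^2\ln(200Jn2^d)\rceil$ independent samples. For each $j$ and $u$, let $A_{j,u}$ be a pattern with the largest estimate. *(Scoring)*

2) Draw fresh sets $P_1,\dots,P_J$ and $R$. *(Sampling)*

3) For each $j$, obtain $S_j$ from $L_j$ by resetting the private neighbors of round $j$: a private neighbor of $u$ belongs to $S_j$ if and only if it belongs to $A_{j,u}$. *(Writing patterns)*

4) Output the best of $L_J\triangle R,\ S_1\triangle R,\dots,S_J\triangle R$.

PN takes $2^d\,\mathrm{poly}(n)$ steps. To measure the effect of the edges missing from $\hat G$, define
$$e(L)=d\cdot\max\big\{[\partial_{uv}\varphi(T)]_+ : uv\text{ a non-edge of }\hat G,\ |T\triangle L|\le d\big\},\qquad e_j=\mathbb E\,e(L_j),$$
where an empty maximum is zero. These quantities vanish if $\hat G=G$.

**Prop. 6:** Suppose that $T$ differs from $L$ only on $\hat N(u)$, and that $S$ agrees with $T$ on $\hat N(u)$.

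(a) If $S\setminus u\subseteq T$, then $\partial_u\varphi(S)\ge\partial_u\varphi(T)-e(L)$.

(b) If $T\setminus u\subseteq S$, then $\partial_u\varphi(S)\le\partial_u\varphi(T)+e(L)$.

Proof: Change $T$ on $N(u)\setminus\hat N(u)$, one vertex at a time, until it agrees with $S$ there. There are at most $d$ changes. Every intermediate set differs from $L$ only on $N(u)$, and so is within distance $d$ of $L$. In (a), each change is a deletion and lowers $\partial_u\varphi$ by at most $e(L)/d$. In (b), each is an insertion and raises it by at most $e(L)/d$. Now compare the resulting set with $S$ by Fact 2. □

Put $\varphi_j(S)=\mathbb E\,\varphi(\pi_j(S))$ and $g_j(u)=\max_A[\gamma_j(u,A)]_+$. The scores bound the marginal values of $\varphi_j$ at every set.

**Prop. 7:** For all $j\ge1$, $u$ and $S$, we have $\sigma_j\,\partial_u\varphi_j(S)\le g_j(u)+e_j$.

Proof: Changing the membership of $u$ affects $\pi_j(S)$ only when $u\in F_j$. Hence
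$$\partial_u\varphi_j(S)=\mathbb E\big[\mathbf 1(u\in F_j)\,\partial_u\varphi(\pi_j(S))\big].$$
Let $A=S\cap\hat N(u)$. The sets $\pi_j(S)$ and $T_j(u,A)$ agree on $\hat N(u)$. The first contains the second when $j$ is odd, and is contained in it when $j$ is even. Apply Prop. 6 with $L=L_j$ and take expectations. □

The next proposition is the main step. It shows that all centers collect their scores simultaneously, however their neighborhoods overlap.

**Prop. 8:** Fix $j$ and any patterns $A_u\subseteq\hat N(u)$, and form $S_j$ from them as in steps 2 and 3. Then
$$\sum_u[\gamma_j(u,A_u)]_+\le\frac{\mathbb E\,\varphi(S_j)}{p_j}+ne_j.$$

Proof: For each $u$, let $F^u,L^u,T^u$ be the sets $F_j,L_j,T_j(u,A_u)$ computed with $P_j\setminus u$ in place of $P_j$. These three sets are jointly independent of the event $u\in P_j$.

Suppose that $u\in P_j$. We claim that $S_j$ agrees with $T^u$ on $\hat N(u)$. A vertex $x\in\hat N(u)$ falls into one of three cases.

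i) If $x\notin F_{j-1}$, both sets give $x$ the value fixed in an earlier round.

ii) If $x\in F_{j-1}$ and $x\in B_v$ for another center $v\ne u$, then $x$ is not a private neighbor, and round $j$ fixes $x$ even without $u$. Both sets contain $x$ if $j$ is odd, and both omit it if $j$ is even.

iii) Otherwise $x$ is a private neighbor of $u$ and $x\in F^u$. Each set contains $x$ exactly when $x\in A_u$.

This proves the claim. Outside $B_u$, the sets $T^u$, $L^u$ and $L_j$ agree.

Let
$$I=\{u\in P_j: u\in F^u,\ \gamma_j(u,A_u)>0\}.$$
The condition $u\in F^u$ says that $u\in F_{j-1}$ and that $u$ has no $\hat G$-neighbor in $P_j$. In particular, $I$ is independent in $\hat G$.

If $j$ is odd, then $I\subseteq S_j\subseteq L_j$, so $S_j\setminus u\subseteq T^u$ for each $u\in I$. Delete the elements of $I$ from $S_j$ one at a time. Earlier deletions do not touch $\hat N(u)$. By Prop. 6(a), deleting $u$ therefore lowers $\varphi$ by at least $\partial_u\varphi(T^u)-e(L^u)$.

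If $j$ is even, then $I\cap S_j=\varnothing$ and $S_j\supseteq L_j$, so $T^u\setminus u\subseteq S_j$ for each $u\in I$. Insert the elements of $I$ one at a time. By Prop. 6(b), inserting $u$ lowers $\varphi$ by at least $-\partial_u\varphi(T^u)-e(L^u)$.

In both cases the final value is non-negative, so
$$\varphi(S_j)\ge\sum_{u\in I}\big(\sigma_j\partial_u\varphi(T^u)-e(L^u)\big).\tag{3}$$

Now $u\in F_j$ holds exactly when $u\notin P_j$ and $u\in F^u$. In that event $L_j=L^u$ and $T_j(u,A_u)=T^u$. By independence,
$$\gamma_j(u,A_u)=(1-p_j)\,\mathbb E\big[\mathbf 1(u\in F^u)\,\sigma_j\partial_u\varphi(T^u)\big],$$
$$e_j\ge(1-p_j)\,\mathbb E\big[\mathbf 1(u\in F^u)\,e(L^u)\big].$$
Taking expectations in (3) gives
$$\mathbb E\,\varphi(S_j)\ge\frac{p_j}{1-p_j}\Big(\sum_u[\gamma_j(u,A_u)]_+-ne_j\Big).$$
The result follows because $\mathbb E\,\varphi(S_j)\ge0$. □

**Prop. 9:** If $e_j\le\theta^*/(200n)$ for every $j$, then the output of PN satisfies
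$$\mathbb E\,\theta(Z)\ge\frac{0.36\,\theta^*}{2DJ+1}.$$

Proof: Let $O$ maximize $\varphi$, and put $M_j=\sum_u(g_j(u)+e_j)$. We follow $\varphi_j(O)$ through the rounds. For the first round, Cor. 4(b) and (2) give
$$\varphi_1(O)=\mathbb E\,\varphi(O\cup W_1)\ge\tfrac23\varphi^*\ge\tfrac49\theta^*.$$

Let $1\le j<J$. Then $\pi_{j+1}(O)=\pi_j(O\setminus W_{j+1})$ if $j$ is odd, and $\pi_{j+1}(O)=\pi_j(O\cup W_{j+1})$ if $j$ is even. By Prop. 7, deleting $u$ in the first case, or inserting it in the second, lowers $\varphi_j$ by at most $g_j(u)+e_j$. The set $W_{j+1}$ is independent of $\pi_j$ and contains any given vertex with probability at most $Dp_{j+1}=2Dp_j$. Therefore
$$\varphi_j(O)-\varphi_{j+1}(O)\le2Dp_jM_j.$$

After the last round, move from $O$ to $\varnothing$ if $J$ is odd, and to $V$ if $J$ is even. The projection of this set is $L_J$, so Prop. 7 gives
$$\varphi_J(O)-\mathbb E\,\varphi(L_J)\le M_J=Dp_JM_J.$$
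Adding these inequalities,
$$\tfrac49\theta^*\le\mathbb E\,\varphi(L_J)+2D\sum_{j=1}^Jp_jM_j.\tag{4}$$

There are at most $Jn2^d$ scores. By Hoeffding's inequality, with probability at least $0.99$ all estimates in step 1 are accurate to within $\theta^*/(200n)$. Condition on any such outcome of step 1. Then $g_j(u)\le[\gamma_j(u,A_{j,u})]_++\theta^*/(100n)$, and Prop. 8 gives
$$M_j\le\frac{\mathbb E\,\varphi(S_j)}{p_j}+2ne_j+\frac{\theta^*}{100}\le\frac{\mathbb E\,\varphi(S_j)}{p_j}+\frac{\theta^*}{50}.$$
By step 4, $\mathbb E\,\varphi(L_J)$ and every $\mathbb E\,\varphi(S_j)$ are at most $\mathbb E\,\theta(Z)$. Substituting in (4) and using $D\sum_jp_j<2$, we obtain
$$\big(\tfrac49-\tfrac4{50}\big)\theta^*\le(2DJ+1)\,\mathbb E\,\theta(Z).$$
Since $\theta\ge0$, removing the conditioning costs at most a factor $0.99$, and $0.99(\tfrac49-\tfrac4{50})>0.36$. □

## §4. Dispensing with the Decomposition

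The hypothesis of Prop. 9 concerns only sets near the $L_j$, which we can sample. It does not involve the unknown optimum. We may therefore ignore the complementary pairs that rarely appear near these samples, and so avoid the obstacle of Fact 5. We search for the others by testing second differences at random sets, as in the square tester studied in [13]. The distribution of $L_j$ depends on $\hat G$, so the search restarts whenever an edge is found.

Put
$$\beta=\frac1{400\,nd\,(8D)^d},\qquad m=\Big\lceil\frac{\ln(100nd)}\beta\Big\rceil.$$

**Alg. FE (Find Edges)**

Input: A value oracle for $\theta$, and the number $d$.

Output: A graph $\hat G$ on $V$.

Initialization: $\hat G$ has no edges.

Procedure:

1) For each $j\le J$, draw $m$ independent copies of $L_j\triangle R$, using the current $\hat G$.

2) If $\partial_{uv}\theta(S)>0$ for a sampled set $S$ and a non-edge $uv$ of $\hat G$, add one such pair to $\hat G$ and return to step 1.

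3) Otherwise output $\hat G$.

**Prop. 10:** FE takes $(8D)^d\,\mathrm{poly}(n)$ steps and outputs a subgraph of $G$. With probability at least $0.99$, its output satisfies $e_j\le\theta^*/(200n)$ for all $j$.

Proof: Every added pair is complementary, so it is an edge of $G$. Hence there are at most $nd/2+1\le nd$ passes, and the time bound follows.

For a given $\hat G$, call $S$ *revealing* if $\partial_{uv}\theta(S)>0$ for some non-edge $uv$ of $\hat G$. Let $\beta_j$ be the probability that $L_j\triangle R$ is revealing. A pass that begins with some $\beta_j>\beta$ is the last one with probability at most $(1-\beta)^m\le1/(100nd)$. Thus, with probability at least $0.99$, the output has $\beta_j\le\beta$ for all $j$.

If $|T\triangle L|\le d$, then for every set $S$,
$$\Pr[T\triangle R=S]\le\Big(\frac{1-\eta}\eta\Big)^d\Pr[L\triangle R=S].$$
Also $\partial_{uv}\theta\le2\theta^*$. By (1), for every fixed $L$,
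$$e(L)\le2d\,\theta^*(8D)^d\,\Pr[L\triangle R\text{ is revealing}].$$
Averaging over $L_j$ gives $e_j\le2d\,\theta^*(8D)^d\beta_j\le\theta^*/(200n)$. □

**Theorem 11:** Let $\theta:2^V\to\mathbb R_{\ge0}$ equal $f-\alpha\delta_G$, where $f$ is submodular, $\alpha>0$, and $G$ has maximum degree at most $d$, with $1\le d<n$. Given only $d$ and a value oracle for $\theta$, FE followed by PN takes $(8d+8)^d\,\mathrm{poly}(n)$ steps and returns a set $Z$ with
$$\mathbb E\,\theta(Z)\ge\frac{\theta^*}{6(d+1)\big(3+\lceil2\log_2(d+1)\rceil\big)+3}.$$
If $G$ is supplied, PN alone achieves this bound in $2^d\,\mathrm{poly}(n)$ steps. The polynomials do not depend on $d$.

Proof: By Fact 1, $\theta$ respects $G$. Combine Props. 9 and 10, noting that $0.99\cdot0.36>1/3$. If $G$ is supplied, take $\hat G=G$, so that every $e_j$ is zero. □

The theorem has a form that applies to functions of arbitrary sign.

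**Cor. 12:** If $\theta:2^V\to\mathbb R$ has supermodular degree at most $d$, the same algorithm satisfies
$$\mathbb E\,\theta(Z)-\min\theta\ge\frac{\max\theta-\min\theta}{6DJ+3}.$$

Proof: FE and PN use only differences and comparisons of function values. They therefore behave identically on $\theta$ and on the non-negative function $\theta-\min\theta$. □

## §5. Limits of Sparse Decompositions

All lower bounds in this section hold even when $G$ is supplied. An algorithm *has ratio $r$* if its expected value is at least $r\theta^*$ on every non-negative function in the class considered. One run then attains $r\theta^*/2$ with probability at least $r/2$. For constant $r$, repetition attains this value with high probability.

First, the ratio in Theorem 11 is optimal up to a factor $O(\log^3d)$.

**Prop. 13:** Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, there is a constant $C$ such that, for every sufficiently large fixed $d$, no randomized polynomial-time algorithm has ratio $C\log^2d/d$ on functions of supermodular degree at most $d$.

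Proof: Bhangale and Khot [3] proved that there is a constant $C'$ for which, for every sufficiently large fixed $\Delta$, it is NP-hard under randomized reductions to approximate maximum independent set with ratio $C'\log^2\Delta/\Delta$ in graphs of maximum degree $\Delta$.

Given such a graph $H$, let $V=E(H)$ and fix an orientation of $H$. Let $\theta(S)$ be the number of sinks after the edges in $S$ are reversed. The sinks of any orientation are independent, and all vertices of an independent set can be made sinks simultaneously. So $\theta^*$ is the independence number of $H$, and any $S$ yields an independent set of size $\theta(S)$.

The function $\theta$ is a sum of terms, each depending only on the edges at one vertex. Two edges can thus be complementary only if they share an endpoint. Hence $\theta$ respects the line graph of $H$, whose maximum degree is at most $2\Delta-2$. Take $\Delta=\lfloor d/2\rfloor+1$. □

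Two further limits need no complexity assumption.

**Prop. 14:** (a) An algorithm with ratio $r$ on functions of supermodular degree at most $d$ needs at least $r2^{d+1}-1$ queries in the worst case.

(b) Fix $d\ge36$. For every sufficiently large even $n$, there is a $d$-regular graph $G$ on $n$ vertices such that any algorithm making at most $e^{n/d}$ queries has ratio at most $28/\sqrt d$ on functions respecting $G$.

Proof: For (a), let $n=d+1$ and let $\theta$ be the indicator of a uniformly random set. With $q$ queries, the expected value of the output is at most $(q+1)/2^{d+1}$.

For (b), we combine the hidden-partition argument of [7] with the cut function of an expander. By Friedman's theorem [9], for large even $n$ there is a $d$-regular graph $G$ whose adjacency matrix $A$ has all eigenvalues, apart from the one belonging to the all-ones vector, of absolute value at most $3\sqrt d$. Put $\lambda=3/\sqrt d\le1/2$. Identify sets with vectors $x\in\{-1,1\}^n$. For $y\in\{-1,1\}^n$, define
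$$\theta_0(x)=\lambda+\frac{x^{\mathsf T}Ax}{dn}-\Big(\frac1n\sum_vx_v\Big)^2,\qquad \theta_y(x)=\theta_0(x)+\Big[\frac{|\langle x,y\rangle|}n-\lambda\Big]_+^2.$$
The eigenvalue bound gives $0\le\theta_0\le2\lambda$. On a non-edge, $\partial_{uv}\theta_0=-8/n^2$. The function $z\mapsto[|z|-\lambda]_+^2$ has a 2-Lipschitz derivative, so the added term has second differences at most $2(2/n)^2=8/n^2$. Thus $\theta_y$ is non-negative and respects $G$. Also $\theta_y^*\ge\theta_y(y)\ge1/4$.

Fix the algorithm's coins, run it on $\theta_0$, and choose $y$ uniformly. By Hoeffding's inequality, the probability that $\theta_y$ differs from $\theta_0$ at a query or at the output is at most $2(e^{n/d}+1)e^{-9n/(2d)}=o(1)$. Outside this event the run on $\theta_y$ is the same and returns value at most $2\lambda$. Since $\theta_y\le2$, for some $y$ the expected value is at most $2\lambda+o(1)\le7/\sqrt d$. □

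Finally, a weaker notion of sparsity does not suffice. A graph is *$k$-degenerate* if its vertices can be ordered so that each has at most $k$ earlier neighbors. Such a graph has at most $kn$ edges.

**Prop. 15:** On non-negative functions respecting a $k$-degenerate graph, a uniformly random set has ratio $4^{-(k+1)}$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, there is $c>0$ such that, for every sufficiently large fixed $k$, no randomized polynomial-time algorithm has ratio $2^{-ck}$.

Proof: Color the graph properly with $k+1$ colors. With the other classes fixed, $\theta$ is non-negative and submodular on each class. A uniformly random set attains a quarter of the maximum of such a function in expectation [7]. Start from an optimal set and randomize the classes in turn to obtain the first claim.

For the second claim, recall that for some $\rho<1$ it is NP-hard to find a $\rho$-approximate maximum cut in graphs of maximum degree 3 [1]. Let $H$ be such a graph, with maximum cut $M$, and put $t=\lfloor(k-1)/2\rfloor$. For every sequence $s$ of fewer than $t$ edges of $H$, take a separate copy $H_s$ of $H$. Let $V$ consist of the vertices of all copies. Define $\theta(S)$ to be the number of edge sequences $(a_1,\dots,a_t)$ such that, for every $i$, $S$ cuts the edge $a_i$ in the copy $H_{(a_1,\dots,a_{i-1})}$. For fixed $k$, this construction has polynomial size.

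Join two vertices if they occur together in the condition for some sequence. Then $\theta$ respects the resulting graph. Order the vertices by the length of the sequence indexing their copy. A vertex of $H_s$ has at most three earlier neighbors in $H_s$, at most two in each copy indexed by a proper prefix of $s$, and no others. The graph is therefore $(2t+1)$-degenerate, and $2t+1\le k$.

If $S$ cuts at most $b$ edges in every copy, then $\theta(S)\le b^t$. Using a maximum cut in every copy gives $\theta^*=M^t$. Hence any set of value at least $\rho^t\theta^*$ induces a cut of size at least $\rho M$ in some copy. This rules out ratio $2\rho^t$. □

## §6. Conclusions

A decomposition over a graph of maximum degree $d$ permits approximate maximization of a non-negative set function with ratio $1/d$, up to logarithmic factors, and the decomposition need not be known. By comparison, the branch and bound method of [5] is exact, but it takes the decomposition as input and may visit exponentially many nodes. The submodular-supermodular procedure and its variants [11, 12] also start from a decomposition, and seek local optima. The greedy algorithms of [6, 8] handle constraints, which we have not treated, but they require monotonicity and an oracle for the dependency graph.

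Three gaps remain. The ratios in Theorem 11 and Prop. 13 differ by a factor of order $\log^3d$. When the graph is unknown, our running time has the factor $2^{O(d\log d)}$, against a lower bound of $2^{\Omega(d)}$. Finally, if only queries are counted and computation is free, we have shown only that the best ratio lies between $\Omega(1/(d\log d))$ and $O(1/\sqrt d)$.
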